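\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Decorrelated Gradient Coding: The Error Floor of Strongly Convex Learning with Persistent Random Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regularized convex learning on $m$ data points, replicated $d$ times on average over $n$ workers. Each worker independently becomes a permanent straggler with probability $p$. The assignment of points to workers is fixed, and the losses are worst-case given the assignment. We show that every gradient code with one fixed linear combination per worker has normalized squared error at least $p^d/(n+1)$. The best possible error is far smaller. For fixed $d$ and $p$, it is $\Theta(1/\min\{m,n^d\})$, provided that $p\le 1/2$ or that the losses are smooth with bounded condition number. Under the same assumptions we find the leading constant, over all assignments and all algorithms. The error is asymptotic to $p^d/(m\,\PP[\Bin(d,1-p)\ge t])$ when $n^{t-1}\ll m\ll n^t$ for an integer $1\le t\le d$, and to $(p/(1-p))^d/\binom nd$ when $m\gg n^d$. Our scheme weights each point by a polynomial in its number of surviving holders, so that points with different holder sets receive uncorrelated weights. Each worker sends one vector per round, and for smooth losses $O(\log n)$ rounds suffice.
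\end{abstract}

\section{Introduction}

A master holds $m$ data points, with convex losses $f_1,\dots,f_m:\RR^\ell\to\RR$, and uses $n$ workers to compute
\begin{equation}\label{eq:problem}
\beta^*=\arg\min_\beta F(\beta),\qquad F(\beta)=\frac1m\sum_{i=1}^m f_i(\beta)+\frac\lambda2\|\beta\|^2 .
\end{equation}
Some workers are \emph{stragglers} and do not answer. Gradient coding \cite{TLDK} protects against them by storing each point on several workers. Exact recovery from $s$ stragglers takes $s+1$ copies, so much of the literature studies how well one can do with a small number $d$ of copies \cite{RTTD,CPE,WCP,WLS,GW}.

Bitar, Wootters and El Rouayheb \cite{BWE} set out to quantify what $d$ copies buy in terms of the distance to $\beta^*$. Their Stochastic Gradient Coding (SGC) weights a point in proportion to its number of responding holders. For least squares, their bound after $T$ rounds has a noise term proportional to $p/((1-p)dT)$. The analysis has two ingredients. The assignment is \emph{pair-wise balanced}, which keeps the correlation between the weights of two points small. The stragglers are also redrawn in every round, so that the noise averages out. When they froze the stragglers for many rounds in simulations, the error floor rose.

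We study the limit of that experiment, in which the stragglers never return. Here redundancy is indispensable, because some data is lost and waiting does not help. We ask:
\begin{quote}
\emph{With redundancy $d$, how close to $\beta^*$ can any algorithm get, and can it get there with one vector per worker per round?}
\end{quote}

About a $p^d$ fraction of the data is lost, but this fraction does not determine the answer. The fractional repetition code loses whole blocks at once, and its squared error is of order $1/n$ for constant $d$ and $p$. We will see that no fixed code improves on this order. Pair-wise balance offers no way out either. It makes the centered incidence vectors of the points orthogonal, so it forces $m<n$ unless some point is stored everywhere.

Our starting point is that the correlations can be removed by the \emph{weights}, with almost no condition on the assignment. Take $p=1/2$. Give a point weight $2$ if an odd number of its holders survive, and weight $0$ otherwise. A lost point gets weight $0$, as it must, and every weight has mean $1$. The weights of two points are independent as soon as their holder sets differ, however much those sets overlap. So $n$ workers can support $\binom nd$ uncorrelated weights. Although this rule discards about half of the data, it turns out to be asymptotically optimal for large $m$, including the constant.

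\subsection{Contributions}

All results concern a fixed assignment and worst-case losses of the form \eqref{eq:problem}. Asymptotic statements hold for fixed $d$ and $p$.
\begin{itemize}
\item We determine the minimax error over all assignments and algorithms (Theorem~\ref{thm:main}). Its order is $1/\min\{m,n^d\}$, and we find its leading constant whenever $m$ is far from the powers $n,n^2,\dots,n^d$. This holds for every $p<1$ if the losses are smooth with bounded condition number, and without smoothness if $p\le 1/2$. The lower bounds hold already in dimension one, and the upper bounds do not depend on the dimension.
\item We give a scheme, \emph{Decorrelated Gradient Coding} (DGC), that attains this error (Theorem~\ref{thm:upper}). Its assignment does not depend on $p$, and each worker sends one vector per round.
\item Under the same assumptions on the losses, we find the order of the error for \emph{every} assignment with boundedly many copies per point. It is the largest fraction of the data that has exactly the same holders (Corollary~\ref{cor:every}).
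\item We show that a code with $r$ linear combinations chosen in advance has error at least $p^d/(r+1)$, whatever the decoder and the number of rounds (Theorem~\ref{thm:fixed}). Telling the workers who survived can thus improve the error from order $1/n$ to order $n^{-d}$.
\end{itemize}

\subsection{Relationship to previous work on approximate gradient coding}

The usual measure of an approximate gradient code is the mean squared deviation of its weights from $1$. For random stragglers this measure is well understood. Fractional repetition achieves $p^d$ \cite{CPE}, graph-based codes achieve $p^{d-o(d)}$, and unbiased schemes cannot beat $p^d/(1-p^d)$ \cite{GW}; see also \cite{WLS}. This measure is a normalized trace of the second-moment matrix of the deviations. Our error is governed instead by the top eigenvalue, which also enters the convergence analysis in \cite{GW}. Theorem~\ref{thm:fixed} applies to all of these codes and to SGC. To our knowledge, the minimax error under persistent random stragglers was not known before, even in order of magnitude.

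The closest idea that we know comes from network sampling. Klusowski and Wu \cite{KW} estimate the number of edges of a graph from the neighborhoods of a random set of vertices. They observe that suitable weights, which may be negative, cancel all covariances, and they find the minimax order for that counting problem. Our weights for $d=t=2$ are theirs. We add the optimal weights for all $d$ and $t$, lower bounds with the same constant against all assignments, and algorithms for convex optimization. The last step is not automatic, since negative weights destroy convexity.

\subsection{Organization}
Section~\ref{sec:setup} gives the model and Section~\ref{sec:dgc} the scheme. We summarize the results in Section~\ref{sec:summary}, state them in Section~\ref{sec:results}, and prove them in Section~\ref{sec:proofs}. Section~\ref{sec:related} discusses further related work.

\section{Setup}\label{sec:setup}

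\subsection{Probabilistic model of stragglers}
Fix $p\in(0,1)$ and write $q=1-p$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables. Worker $j$ is a straggler in all rounds if $\xi_j=1$, and is a \emph{survivor} otherwise. We write $A$ for the set of survivors.

\subsection{Computational model}
In the \emph{distribution stage}, point $i$ is stored on a nonempty set $I_i\subseteq[n]$ of \emph{holders}. We call $\cA=(I_1,\dots,I_m)$ the \emph{assignment}. As in \cite{BWE}, its \emph{redundancy} is the average $\frac1m\sum_i|I_i|$. The points with holder set $I$ form a \emph{block}. We write $\mu_I$ for the fraction of points in that block, and $\mu=\max_I\mu_I$. A point is \emph{lost} if none of its holders survives.

In each round of the \emph{computation stage}, the master broadcasts a message and each survivor replies. The master has no other access to the data in this stage. In our algorithms each reply is one vector in $\RR^\ell$. Our lower bounds, except for Theorem~\ref{thm:fixed}, apply to any \emph{estimator}: a possibly randomized function of the assignment, the parameters, the set $A$, and the entire functions $f_i$ that are not lost.

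\subsection{Losses and the error floor}
Fix $G,\lambda>0$. A \emph{general instance} consists of convex functions $f_i:\RR^\ell\to\RR$ for which there are subgradients $g_i\in\partial f_i(\beta^*)$ satisfying
\begin{equation}\label{eq:class}
\lambda\beta^*+\frac1m\sum_i g_i=0,\qquad \frac1m\sum_i\|g_i\|^2\le G^2 .
\end{equation}
The first condition is optimality of $\beta^*$, and the second holds if every $f_i$ is $G$-Lipschitz. Together they give $\|\beta^*\|\le G/\lambda$. An instance is \emph{$\kappa$-smooth} if, in addition, every $\nabla f_i$ is $(L-\lambda)$-Lipschitz, where $L=\kappa\lambda$ and $\kappa\ge1$. Ridge regression and regularized logistic regression are smooth, while support vector machines are general instances. Linear losses are $\kappa$-smooth for every $\kappa\geq 1$.

\begin{definition}
For a given class of instances, the \emph{error floor} of an assignment is
\[
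\Err(\cA)=\frac{\lambda^2}{G^2}\,\inf_{\hat\beta}\ \sup_{f_1,\dots,f_m}\EE\|\hat\beta-\beta^*\|^2 .
\]
The infimum is over estimators, and the expectation is over the stragglers and the estimator's randomness. We write $\Err^*(n,m,d)$ for the minimum of $\Err(\cA)$ over assignments of redundancy at most $d$.
\end{definition}

The losses may depend on the assignment, as in the theorems of \cite{BWE}, but not on the stragglers. This model is appropriate when the assignment is a fixed design, or is dictated by who owns each record. Shuffling the data independently of the losses is a different model, which we discuss in Section~\ref{sec:summary}.

\section{Decorrelated gradient coding}\label{sec:dgc}

\subsection{The weights}
For $J\subseteq[n]$ and integers $1\le t\le k$, define
\[
\psi_J=\prod_{j\in J}\frac{\xi_j-p}{p},\qquad
v(k,t,p)=\frac{p^k}{\PP[\Bin(k,q)\ge t]}=\Bigg(\sum_{s=t}^k\binom ks\Big(\frac qp\Big)^{s}\Bigg)^{-1}.
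\]
The $\psi_J$ form the $p$-biased Fourier basis \cite{OD}, up to scaling. They are orthogonal, with $\psi_\emptyset=1$ and $\EE\psi_J^2=(q/p)^{|J|}$.

For each holder set $I$ that occurs, choose a threshold $t_I\in\{1,\dots,|I|\}$, and let $\cJ_I=\{J\subseteq I:|J|\ge t_I\}$. The thresholds are \emph{admissible} if the families $\cJ_I$ are pairwise disjoint. The choice $t_I=|I|$ is admissible for every assignment. If all holder sets have size $d$ and any two distinct ones share fewer than $t$ workers, then $t_I=t$ is admissible. Given admissible thresholds, we set
\begin{equation}\label{eq:weights}
W_I=1-v(|I|,t_I,p)\sum_{J\in\cJ_I}\psi_J,\qquad W_i=W_{I_i},\qquad
\rho(p)=\max_I\ \mu_I\,v(|I|,t_I,p).
\end{equation}
For $t_I=|I|$, this is $W_I=1-(-p/q)^{|I\cap A|}$, which is the parity rule when $p=1/2$.

\begin{lemma}\label{lem:weights}
For admissible thresholds, the following hold.
\begin{enumerate}
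\item[(i)] If point $i$ is lost, then $W_i=0$.
\item[(ii)] $\EE W_i=1$, and for all fixed vectors $u_1,\dots,u_m$,
\[
\EE\Big\|\frac1m\sum_i(W_i-1)u_i\Big\|^2\le\rho(p)\cdot\frac1m\sum_i\|u_i\|^2 .
\]
\item[(iii)] $W_I\ge0$ for every straggler set if $p\le1/2$. For any $p<1$, the same holds if $|I|\ge d_0(t_I,p)$, for a suitable finite $d_0$.
\end{enumerate}
\end{lemma}

\subsection{The algorithm}
The master learns $A$ from an initial round and broadcasts it. Suppose that the holders of each point $i$ can compute a vector $u_i$. Each survivor $j$ sends
\[
\frac1m\sum_{i:\,j\in I_i}\frac{W_i}{|I_i\cap A|}\,u_i .
\]
By Lemma~\ref{lem:weights}(i), the replies add up to $\frac1m\sum_iW_iu_i$. We use such rounds in one of two ways.

\textbf{Nonnegative weights.} The master runs projected subgradient descent to find
\begin{equation}\label{eq:erm}
\hat\beta=\arg\min_{\|\beta\|\le G/\lambda}F_W(\beta),\qquad F_W(\beta)=\frac1m\sum_iW_if_i(\beta)+\frac\lambda2\|\beta\|^2 .
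\end{equation}
The function $F_W$ is $\lambda$-strongly convex. If its subgradients on the ball have norm at most $B$, then step sizes $1/(\lambda k)$ bring the $T$-th iterate within squared distance $4B^2/(\lambda^2T)$ of $\hat\beta$ \cite[Lemma~1]{RSS}.

\textbf{Signed weights, smooth losses.} Now $F_W$ need not be convex, and reusing one set of weights would correlate the weights with the iterates. We therefore split the survivors into independent samples. Let
\[
K=\lceil2\kappa\ln(1/\mu)\rceil,\qquad p_1=\dots=p_{2K}=1-K^{-2},\qquad p_0=p\,(1-K^{-2})^{-2K}.
\]
We assume that $\mu$ is small enough that $K\ge2$ and $p_0<1$. Consider independent bits $a^0,\dots,a^{2K}$ with $\PP[a^k=0]=p_k$. They all vanish with probability exactly $p$. The master gives each straggler the all-zero string. It gives each survivor an independent string from this distribution, conditioned on being nonzero. Let $A_k\subseteq A$ be the set of workers whose $k$-th bit is $1$.

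Then $A_0,\dots,A_{2K}$ are \emph{independent}, and $A_k$ omits each worker independently with probability $p_k$. Let $W^k_i$ be the weights \eqref{eq:weights} computed from $A_k$ and $p_k$. Starting from $\beta_0=0$, the master proceeds as follows, broadcasting $A_k$ in the round that uses $W^k$.
\begin{enumerate}
\item For $k=1,\dots,K$, set $\beta_k=\beta_{k-1}-\frac1L\big(\lambda\beta_{k-1}+\frac1m\sum_iW_i^k\nabla f_i(\beta_{k-1})\big)$.
\item Set $z=\beta_K$ and $h=\frac1m\sum_iW_i^0\nabla f_i(z)$.
\item For $k=K+1,\dots,2K$, set
\[
\beta_k=\beta_{k-1}-\frac1L\Big(\lambda\beta_{k-1}+h+\frac1m\sum_iW_i^k\big(\nabla f_i(\beta_{k-1})-\nabla f_i(z)\big)\Big).
\]
\end{enumerate}
The output is $\beta_{2K}$. Step 3 uses the gradient differences of SVRG \cite{JZ}. Almost all survivors take part in computing $h$, and the error in $h$ is the only one that matters to leading order.

\section{Summary of our main results}\label{sec:summary}

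\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Fix $d$ and $p$, and suppose that the losses are smooth with bounded condition number or that $p\le1/2$. The optimal error floor has order $1/m$ until $m$ reaches $n^d$, and order $n^{-d}$ from then on. Its leading constant changes as $m$ passes each power of $n$, and DGC attains the constant between these powers and beyond $n^d$.
\end{theorem}

For example, with $d=3$ and $p=1/2$ the optimal floor is asymptotic to the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cccc}
Data size & $1\ll m\ll n$ & $n\ll m\ll n^2$ & $n^2\ll m\ll n^3$ & $m\gg n^3$\\\hline
Error floor & $1/(7m)$ & $1/(4m)$ & $1/m$ & $6/n^3$
\end{tabular}
\end{center}
The gain over fixed codes is already large for moderate $n$. Take $n=100$, and let $m$ be a multiple of $\binom{100}3=161700$. Theorem~\ref{thm:upper}(i) gives error at most $1/161700$. By Theorem~\ref{thm:fixed}, every code with one fixed combination per worker has error at least $1/808$.

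\textbf{Comparison with shuffling.} Suppose that the holder sets are drawn i.i.d.\ and independently of the losses. Given the stragglers, the surviving points are then a random sample, so an error of order $1/m$ is natural even for $d=1$. Our results say when a fixed design can match this. No random assignment beats $p^d/m$, by Theorem~\ref{thm:lower}(i). For $1\ll m\ll n^t$, a fixed design comes within a factor $2+o(1)$ of that bound once $d\ge t/(1-p)$, under the assumptions on the losses above. Indeed, $\PP[\Bin(d,q)\ge t]\ge1/2$ in that case. For $m\gg n^d$, no fixed design achieves order $1/m$.

\section{Theoretical results}\label{sec:results}

\subsection{The optimal error floor}

\begin{theorem}\label{thm:main}
Fix an integer $d\ge1$ and $p\in(0,1)$. Consider either $\kappa$-smooth instances for a fixed $\kappa$, or general instances with $p\le1/2$. The dimension $\ell\ge1$ is arbitrary. As $n\to\infty$, the following hold.
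\begin{enumerate}
\item[(a)] If $m/n^{t-1}\to\infty$ and $m/n^t\to0$ for an integer $1\le t\le d$, then
\[
\Err^*(n,m,d)=(1+o(1))\,\frac{p^d}{m\;\PP[\Bin(d,1-p)\ge t]} .
\]
\item[(b)] If $m/n^d\to\infty$, then
\[
\Err^*(n,m,d)=(1+o(1))\Big(\frac p{1-p}\Big)^d\binom nd^{-1}.
\]
\item[(c)] Uniformly in $m$, we have $\Err^*(n,m,d)=\Theta(1/\min\{m,n^d\})$.
\end{enumerate}
Part (a) also holds for general instances with $p>1/2$, provided that $d\ge d_0(t,p)$.
\end{theorem}

We leave two cases open. One is the leading constant when $m$ has the same order as one of $n,\dots,n^d$. The other is nonsmooth losses with $p>1/2$, outside the range of the last sentence of the theorem.

The motivating scenario in \cite{BWE} has the master use a fixed fraction of the workers. The same limits apply when the number of stragglers is fixed.

\begin{corollary}\label{cor:count}
Suppose instead that the stragglers are a uniformly random set of exactly $\lfloor pn\rfloor$ workers. Then Theorem~\ref{thm:main}(a)--(c) holds for $\kappa$-smooth instances, and for general instances if $p<1/2$.
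\end{corollary}

\subsection{Bounds for a given assignment}

\begin{theorem}\label{thm:upper}
Fix an assignment and admissible thresholds.
\begin{enumerate}
\item[(i)] If the weights are nonnegative for every straggler set, then on every general instance the solution of \eqref{eq:erm} satisfies $\EE\|\hat\beta-\beta^*\|^2\le\rho(p)\,G^2/\lambda^2$.
\item[(ii)] Fix $p\in(0,1)$, $\kappa$ and $\Delta$, and suppose that every point has at most $\Delta$ holders. On every $\kappa$-smooth instance, the signed algorithm uses $2K+2=O(\kappa\log(1/\mu))$ rounds and satisfies
\[
\EE\|\beta_{2K}-\beta^*\|^2\le(1+o(1))\,\rho(p)\,G^2/\lambda^2 .
\]
Here $o(1)\to0$ as $\mu\to0$, at a rate that depends only on $p$, $\kappa$ and $\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix an integer $d\geq1$ and $p\in(0,1)$. The following hold even for linear losses in dimension one.
\begin{enumerate}
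\item[(i)] Every assignment has $\Err(\cA)\ge\max_I\mu_Ip^{|I|}$. With redundancy at most $d$, the error is also at least $p^d/m$, even if the assignment is drawn at random independently of the instance.
\item[(ii)] Let $1\le t\le d$ and $n\to\infty$. If $m/n^{t-1}\to\infty$, then every assignment of redundancy at most $d$ has $\Err(\cA)\ge(1-o(1))\,v(d,t,p)/m$.
\item[(iii)] As $n\to\infty$, uniformly in $m$, every assignment of redundancy at most $d$ has $\Err(\cA)\ge(1-o(1))\,v(d,d,p)/\binom nd$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:every}
Fix $p$ and $\Delta$, and consider either class of instances in Theorem~\ref{thm:main}. Every assignment with at most $\Delta$ holders per point has $\Err(\cA)=\Theta(\mu)$.
\end{corollary}

Thus partial overlaps between holder sets, which pair-wise balance is designed to control, affect only the constant.

\subsection{Codes that are fixed in advance}

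A \emph{fixed code of size $r$} consists of vectors $b_1,\dots,b_r\in\RR^m$, chosen before the stragglers are known. Each $b_k$ belongs to a worker and is supported on that worker's points. The master learns $A$ and the combinations $\sum_ib_{k,i}\nabla f_i(\beta)$ that belong to survivors, at as many points $\beta$ as it likes. It may process this information arbitrarily. SGC and the codes of \cite{TLDK,RTTD,CPE,WCP,GW} have $r=n$. A code that changes in each of $T$ rounds according to a preset schedule has $r\le nT$.

\begin{theorem}\label{thm:fixed}
For every fixed code of size $r$ and redundancy at most $d$, and every decoder, some instance with linear losses in dimension one has
\[
\EE\|\hat\beta-\beta^*\|^2\ge\frac{p^d}{r+1}\cdot\frac{G^2}{\lambda^2}.
\]
\end{theorem}

For $m\ge n^d$, a preset schedule therefore needs $\Omega(n^{d-1})$ rounds to reach the optimal order. For smooth losses, DGC needs $O(\log n)$.

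\section{Proofs}\label{sec:proofs}

After rescaling $\beta$ by $G/\lambda$ and the losses by $G^2/\lambda$, we may assume that $G=\lambda=1$. Then $L=\kappa$ and $\|\beta^*\|\le1$. We will use twice the identity
\begin{equation}\label{eq:lost}
\sum_{J\subseteq I}\psi_J=\prod_{j\in I}\frac{\xi_j}p=p^{-|I|}\,\mathbf 1[I\cap A=\emptyset].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:weights}}
Write $v_I=v(|I|,t_I,p)$, so that $\sum_{J\in\cJ_I}(q/p)^{|J|}=1/v_I$.

(i) If all of $I$ straggles, then $\psi_J=(q/p)^{|J|}$ for every $J\subseteq I$. Hence $W_I=0$.

(ii) The families $\cJ_I$ are disjoint and do not contain $\emptyset$. By orthogonality, the variables $W_I-1$ have mean zero and are uncorrelated, and they have variance $v_I^2\cdot(1/v_I)=v_I$. Applying Cauchy--Schwarz inside each block gives
\[
\EE\Big\|\frac1m\sum_i(W_i-1)u_i\Big\|^2=\sum_Iv_I\Big\|\frac1m\sum_{i:I_i=I}u_i\Big\|^2\le\sum_Iv_I\,\mu_I\cdot\frac1m\sum_{i:I_i=I}\|u_i\|^2 .
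\]
Each $v_I\mu_I$ is at most $\rho(p)$.

(iii) Each factor of $\psi_J$ equals $q/p$ or $-1$. If $p\le1/2$, then $|\psi_J|\le(q/p)^{|J|}$, and so $|W_I-1|\le1$. If $p>1/2$, then $|\psi_J|\le1$. When $I\cap A\neq\emptyset$, identity \eqref{eq:lost} then gives
\[
W_I=1+v_I\sum_{J\subseteq I,\,|J|<t_I}\psi_J\ \ge\ 1-v_I\sum_{s<t_I}\binom{|I|}s .
\]
For fixed $t_I$, the subtracted term tends to $0$ as $|I|\to\infty$, because $v_I=(1+o(1))p^{|I|}$. When $I\cap A=\emptyset$, part (i) applies. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\textbf{Part (i).} Take $g_i$ as in \eqref{eq:class}. Since the weights are nonnegative, $F_W$ is $1$-strongly convex, and
\[
\zeta=\beta^*+\frac1m\sum_iW_ig_i=\frac1m\sum_i(W_i-1)g_i
\]
is a subgradient of $F_W$ at $\beta^*$. Strong convexity and the optimality of $\hat\beta$ on a ball that contains $\beta^*$ give
\[
F_W(\hat\beta)\ge F_W(\beta^*)+\ip{\zeta}{\hat\beta-\beta^*}+\tfrac12\|\hat\beta-\beta^*\|^2,\qquad
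F_W(\beta^*)\ge F_W(\hat\beta)+\tfrac12\|\hat\beta-\beta^*\|^2 .
\]
Adding these shows that $\|\hat\beta-\beta^*\|\le\|\zeta\|$. The $g_i$ do not depend on the stragglers, so Lemma~\ref{lem:weights}(ii) gives $\EE\|\zeta\|^2\le\rho(p)$.

\textbf{Part (ii).} Put $\rho_0=\rho(p_0)$, $\rho_1=\rho(p_1)$ and $\delta=e^{-K/(2\kappa)}+4\kappa\rho_1$. We have $p^k\le v(k,t,p)\le(1-p)^{-k}$ for all $k,t,p$. Therefore
\begin{equation}\label{eq:sizes}
\rho(p)\ge p^\Delta\mu,\qquad\rho_1\le K^{2\Delta}\mu,\qquad\delta\le(1+4\kappa K^{2\Delta})\mu=o(\sqrt\mu).
\end{equation}
Also $p_0\to p$, and only finitely many pairs $(|I|,t_I)$ can occur, so $\rho_0=(1+o(1))\rho(p)$. We may assume that $\rho_1\le1/(4\kappa)$.

We use the standard fact that a gradient step of size $1/\kappa$ on a $1$-strongly convex, $\kappa$-smooth function multiplies the distance to the minimizer by at most $1-1/\kappa$. If the gradient is replaced by an unbiased estimate of variance $V$, the expected squared distance after the step grows by $V/\kappa^2$.

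\emph{Step 1.} The set $A_k$ is independent of $\beta_{k-1}$. By Lemma~\ref{lem:weights}(ii), the direction used in step $k$ is unbiased for $\nabla F(\beta_{k-1})$. Its variance is at most
\[
\rho_1\cdot\frac1m\sum_i\|\nabla f_i(\beta_{k-1})\|^2\le\rho_1\big(2+2\kappa^2\|\beta_{k-1}-\beta^*\|^2\big).
\]
Hence $u_k=\EE\|\beta_k-\beta^*\|^2$ satisfies
\[
u_k\le\Big(1-\frac1\kappa+2\rho_1\Big)u_{k-1}+2\rho_1\le\Big(1-\frac1{2\kappa}\Big)u_{k-1}+2\rho_1 .
\]
Since $u_0\le1$, we get $\EE\|z-\beta^*\|^2\le\delta$.

\emph{Step 2.} Let $\zeta=h-\frac1m\sum_i\nabla f_i(z)$. Let $\tilde\beta$ minimize $\tilde F(\beta)=F(\beta)+\ip\zeta\beta$, so that $\|\tilde\beta-\beta^*\|\le\|\zeta\|$ by strong convexity. The set $A_0$ is independent of $z$. Lemma~\ref{lem:weights}(ii) and Minkowski's inequality give
\begin{equation}\label{eq:anchor}
\big(\EE\|\tilde\beta-\beta^*\|^2\big)^{1/2}\le\sqrt{\rho_0}\,\Big(\EE\,\frac1m\sum_i\|\nabla f_i(z)\|^2\Big)^{1/2}\le\sqrt{\rho_0}\,\big(1+\kappa\sqrt\delta\big).
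\end{equation}

\emph{Step 3.} Condition on $A_0,\dots,A_K$, which determine $z$, $\zeta$ and $\tilde\beta$. For $k>K$, the direction used in step $k$ is unbiased for $\nabla\tilde F(\beta_{k-1})$. Its variance is at most
\[
\rho_1\kappa^2\|\beta_{k-1}-z\|^2\le2\rho_1\kappa^2\big(\|\beta_{k-1}-\tilde\beta\|^2+\|z-\tilde\beta\|^2\big).
\]
So the conditional expectations $\tilde u_k$ of $\|\beta_k-\tilde\beta\|^2$ satisfy
\[
\tilde u_k\le\Big(1-\frac1{2\kappa}\Big)\tilde u_{k-1}+2\rho_1\|z-\tilde\beta\|^2,\qquad \tilde u_K=\|z-\tilde\beta\|^2 .
\]
It follows that $\EE\|\beta_{2K}-\tilde\beta\|^2\le\delta\,\EE\|z-\tilde\beta\|^2$.

Combining this with Step 1 and \eqref{eq:anchor} by the triangle inequality, we obtain
\[
\big(\EE\|\beta_{2K}-\beta^*\|^2\big)^{1/2}\le\big(1+\sqrt\delta\big)\big(1+\kappa\sqrt\delta\big)\sqrt{\rho_0}+\delta .
\]
By \eqref{eq:sizes}, the right side is $(1+o(1))\sqrt{\rho(p)}$. \qed

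\subsection{Proof of Theorem~\ref{thm:lower}}
We use the losses $f_i(\beta)=g_i\beta$ with $g\in\RR^m$. In higher dimension, the same losses are applied to the first coordinate. They form an instance whenever $\|g\|^2\le m$, and then $\beta^*=-\bar g$, where $\bar g=\frac1m\sum_ig_i$. The estimator sees the coordinates of $g$ that are not lost.

\textbf{Part (i).} Fix a block $I$. Let $g$ equal $\mu_I^{-1/2}$ on this block and $0$ elsewhere. The instances $g$ and $-g$ have minimizers $\mp\sqrt{\mu_I}$, and they look the same when the block is lost. That event has probability $p^{|I|}$, which proves the first bound.

For the second, let the $g_i$ be independent uniform signs. The posterior variance of $\bar g$ is the number of lost points divided by $m^2$. By Jensen's inequality, the expected number of lost points is
\begin{equation}\label{eq:jensen}
\sum_ip^{|I_i|}\ge mp^d .
\end{equation}
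This prior does not depend on the assignment, so the bound also holds for random assignments.

\textbf{Parts (ii) and (iii).} Set $M=m$ for (ii). Set $M=\binom nd$ and $t=d$ for (iii). In both cases $n^{t-1}=o(M)$. The prior below spends almost all of its energy on independent values for the blocks. It spends the rest on a small subspace, and this forces the estimator to cancel the Fourier levels below $t$.

\emph{Reductions.} Let $S=\{i:|I_i|\le d\}$ and $\alpha=|S|/m$. By Markov's inequality, $\alpha\ge1/(d+1)$.

In (iii) we may assume that $\alpha\to1$. Indeed, suppose that at least $m/\sqrt n$ points have fewer than $d$ holders. They occupy at most $dn^{d-1}$ blocks, so part (i) gives $\Err(\cA)\ge p^dn^{1/2-d}/d$, which exceeds the claim. Otherwise, since the redundancy is at most $d$, at most $dm/\sqrt n$ points have more than $d$ holders.

Now add holders until every point of $S$ has exactly $d$. This can only help the estimator. Let $N$ be the number of blocks in $S$ afterwards. If $N\le\sqrt M$, then part (i) gives $\Err(\cA)\ge p^d\alpha/\sqrt M$, which again exceeds the claim. So we may assume that $N\to\infty$.

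\emph{The prior.} Let $U\subseteq\RR^m$ be the $N$-dimensional space of vectors that are supported on $S$ and constant on blocks. Let $U'\subseteq U$ be spanned by the indicator vectors of the sets $\{i\in S:J\subseteq I_i\}$ with $|J|<t$. Its dimension $N'$ satisfies $1\le N'\le tn^{t-1}=o(M)$. Write $P$ and $P'$ for the orthogonal projections onto $U$ and $U'$.

Fix a small $\eta>0$. Let $X$ and $X'$ be independent standard Gaussian vectors in $U$ and $U'$, and set
\[
g=\sqrt m\,\Big(\frac{1-\eta}{\sqrt N}\,X+\frac{\eta^2}{\sqrt{N'}}\,X'\Big).
\]
Let $\Omega$ be the event $\|g\|^2\le m$. It holds whenever $\|X\|^2\le(1+\eta)N$ and $\|X'\|^2\le N'/(4\eta^2)$. By the inequalities of Chebyshev and Markov,
\[
\pi:=\PP[\Omega^c]\le\frac2{\eta^2N}+4\eta^2 .
\]

\emph{Passing to the posterior variance.} Fix $\xi$. Given the observed coordinates, $\bar g$ is Gaussian, with a variance $V_\xi$ that does not depend on their values. The posterior mean is linear in those coordinates. Hence there is a vector $e=e(\xi)\in\RR^m$ with $e_i=1/m$ at every lost point and
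\begin{equation}\label{eq:postvar}
V_\xi=\operatorname{Var}\ip ge=m\Big(\frac{(1-\eta)^2}N\|Pe\|^2+\frac{\eta^4}{N'}\|P'e\|^2\Big).
\end{equation}

Take any estimator, extended arbitrarily to observations that come from outside $\Omega$. Its error $\hat\beta+\bar g$ equals $\sqrt{V_\xi}\,Y$ plus a term independent of $Y$, where $Y$ is standard Gaussian. Shifting a centered Gaussian cannot increase its mass on a symmetric interval. Therefore, with $s_\pi$ defined by $\PP[Y^2>s_\pi]=\pi$,
\[
\EE\big[(\hat\beta+\bar g)^2\mathbf 1_\Omega\,\big|\,\xi\big]\ge\int_0^\infty\big(\PP[V_\xi Y^2>s]-\pi\big)_+\,ds
=V_\xi\,\EE\big[Y^2\mathbf 1\{Y^2\le s_\pi\}\big]\ge\big(1-\sqrt{3\pi}\big)V_\xi .
\]
The last step uses Cauchy--Schwarz and $\EE Y^4=3$. Every $g$ in $\Omega$ is an instance. Writing $V=\EE V_\xi$, we conclude that
\begin{equation}\label{eq:bayes}
\Err(\cA)\ge\big(1-\sqrt{3\pi}\big)V .
\end{equation}

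\emph{A lower bound on $V$.} Define $y=y(\xi)$ by $y_i=p^{-d}$ if $i\in S$ is lost, and $y_i=0$ otherwise. Since $e_i=1/m$ at lost points, $\EE\ip ey=\alpha$. By \eqref{eq:lost}, we can write $y=y^{\rm hi}+y^{\rm lo}$, where both vectors are supported on $S$ and, for $i\in S$,
\[
y_i^{\rm hi}=\sum_{J\subseteq I_i,\ |J|\ge t}\psi_J,\qquad y_i^{\rm lo}=\sum_{J\subseteq I_i,\ |J|<t}\psi_J .
\]
For every $\xi$, we have $y^{\rm hi}\in U$ and $y^{\rm lo}\in U'$. Writing $v=v(d,t,p)$, orthogonality of the $\psi_J$ gives
\[
\EE\|y^{\rm hi}\|^2=\alpha m/v,\qquad\EE\|y^{\rm lo}\|^2\le\alpha m/p^d .
\]
Cauchy--Schwarz and \eqref{eq:postvar} now give
\[
\alpha=\EE\ip{Pe}{y^{\rm hi}}+\EE\ip{P'e}{y^{\rm lo}}\le\sqrt{\alpha V}\,\Bigg(\frac1{1-\eta}\sqrt{\frac Nv}+\frac1{\eta^2}\sqrt{\frac{N'}{p^d}}\Bigg).
\]
In (ii), we have $N\le\alpha M$. In (iii), we have $N\le M$ and $\alpha\to1$. In both cases $N'=o(M)$ and $\alpha\ge 1/(d+1)$, so
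\[
V\ge(1-o(1))(1-\eta)^2\,v/M .
\]
Substituting into \eqref{eq:bayes}, and letting first $n\to\infty$ and then $\eta\to0$, proves both parts. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:every}]
Theorem~\ref{thm:lower}(i) gives $\Err(\cA)\ge p^\Delta\mu$. With $t_I=|I|$, we have $\rho(p)\le\max\{1,p/q\}^\Delta\mu$. So Theorem~\ref{thm:upper} and Lemma~\ref{lem:weights}(iii) give $\Err(\cA)=O(\mu)$ whenever $\mu$ is below a constant. For larger $\mu$, the output $\hat\beta=0$ has error at most $1=O(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds in (a) and (b) are Theorem~\ref{thm:lower}(ii) and (iii), since $v(d,d,p)=(p/q)^d$.

For the upper bound in (a), we use the polynomial design of Kautz and Singleton \cite{KS}. Choose a prime $Q\in[n/(2d),n/d]$. For large $n$, we have $Q\ge d$ and $m\le Q^t$. Label $dQ$ of the workers by $[d]\times\mathbb F_Q$. Give the points distinct polynomials $\varphi_i$ over $\mathbb F_Q$ of degree less than $t$, and set
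\[
I_i=\{(a,\varphi_i(a)):a\in[d]\}.
\]
Two holder sets share fewer than $t$ workers. So $t_I=t$ is admissible, $\mu=1/m$, and $\rho(p)=v(d,t,p)/m$. Now apply Theorem~\ref{thm:upper}(ii) for smooth instances. For general instances, apply Theorem~\ref{thm:upper}(i) and Lemma~\ref{lem:weights}(iii), which also gives the last sentence of the theorem.

For the upper bounds in (b) and (c), spread the points as evenly as possible over all $d$-subsets of the workers, and take $t_I=d$. Then $\mu\le\binom nd^{-1}+1/m$ and $\rho(p)=(p/q)^d\mu$. Theorem~\ref{thm:upper} gives (b), and Corollary~\ref{cor:every} gives (c).

For the lower bound in (c), at least $m/(d+1)$ points have at most $d$ holders, and they occupy at most $\min\{m,dn^d\}$ blocks. Apply Theorem~\ref{thm:lower}(i) to the largest of these blocks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Fix a small $\varepsilon>0$. An estimator can always treat additional workers as stragglers. Given a uniform set of $\lfloor pn\rfloor$ stragglers, it can draw $B\sim\Bin(n,p+\varepsilon)$ and add uniformly random stragglers until there are $B$. This simulates the independent model with parameter $p+\varepsilon$, except with probability $e^{-\Omega(n)}$. In the same way, the independent model with parameter $p-\varepsilon$ simulates the fixed-count model, except with probability $e^{-\Omega(n)}$.

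Projecting the output onto the unit ball never increases the error and bounds it by $4$. Hence the fixed-count floor lies between the floors for $p-\varepsilon$ and $p+\varepsilon$, up to an additive $e^{-\Omega(n)}$. That term is negligible, because the floors are $\Omega(n^{-d})$. The constants in Theorem~\ref{thm:main} are continuous in $p$, so we may let $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
Let $U$ be the span of $b_1,\dots,b_r$ and the all-ones vector $\mathbf 1$, so that $\dim U\le r+1$. Draw $g$ uniformly from the sphere of radius $\sqrt m$ in $U$, and take $f_i(\beta)=g_i\beta$. Fix $\xi$, and let $P_\xi$ be the orthogonal projection onto the span of the survivors' vectors $b_k$. The master's observations depend only on $P_\xi g$.

Put $e=(\mathbf 1-P_\xi\mathbf 1)/m$, which lies in $U$. The reflection $g\mapsto2P_\xi g-g$ preserves the prior and the observations, and it changes $\bar g$ by $-2\ip ge$. Hence every decoder has conditional mean squared error at least
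\[
\EE\big[\ip ge^2\,\big|\,\xi\big]=\frac{m\|e\|^2}{\dim U}.
\]
The survivors' vectors vanish at lost points, so $e_i=1/m$ there. By \eqref{eq:jensen}, $\EE\|e\|^2\ge p^d/m$. The average error over the prior is therefore at least $p^d/(r+1)$, and some instance attains at least this average. \qed

\section{Related work}\label{sec:related}

\paragraph{Coding techniques for straggler mitigation}
Exact gradient coding \cite{TLDK} has no error floor as long as the number of stragglers stays below the number of copies. Encoded optimization \cite{KSDY} stores linear combinations of the data for structured losses. It lies outside our model, in which workers store the points themselves. Ramamoorthy, Meng and Girimaji \cite{RMG} let the workers choose their encoding after hearing about each other's progress, in order to use the work of partial stragglers. DGC uses feedback of a similar kind to remove correlations.

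\paragraph{Approximate gradient coding}
Besides the work discussed in the introduction, recent papers study shorter messages \cite{MR}, heterogeneous systems \cite{SC}, biased compression on pair-wise balanced assignments \cite{LXS}, and pipelining across rounds \cite{SL}. Our lower bound in Theorem~\ref{thm:lower} allows unlimited communication, so it also constrains such schemes when they store replicated data and the stragglers are permanent.

\paragraph{Other work on stochastic optimization}
The perturbation argument in Theorem~\ref{thm:upper}(i) is the standard bound on the distance between the minimizers of a strongly convex problem and its sample average; see \cite{LT} for recent results of this kind without Lipschitz assumptions. The argument needs only second moments at $\beta^*$, which is why uncorrelated weights can replace independent samples. The signed algorithm combines variance reduction \cite{JZ} with the classical device of writing a random set as a union of independent sparser ones.

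\begin{thebibliography}{99}
\bibitem{BWE} R.~Bitar, M.~Wootters, and S.~El~Rouayheb, ``Stochastic gradient coding for straggler mitigation in distributed learning,'' arXiv:1905.05383, 2019.
\bibitem{TLDK} R.~Tandon, Q.~Lei, A.~G. Dimakis, and N.~Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' in \emph{ICML}, 2017.
\bibitem{RTTD} N.~Raviv, I.~Tamo, R.~Tandon, and A.~G. Dimakis, ``Gradient coding from cyclic MDS codes and expander graphs,'' arXiv:1707.03858, 2017.
\bibitem{CPE} Z.~Charles, D.~Papailiopoulos, and J.~Ellenberg, ``Approximate gradient coding via sparse random graphs,'' arXiv:1711.06771, 2017.
\bibitem{WCP} H.~Wang, Z.~Charles, and D.~Papailiopoulos, ``ErasureHead: Distributed gradient descent without delays using approximate gradient coding,'' arXiv:1901.09671, 2019.
\bibitem{WLS} S.~Wang, J.~Liu, and N.~Shroff, ``Fundamental limits of approximate gradient coding,'' arXiv:1901.08166, 2019.
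\bibitem{GW} M.~Glasgow and M.~Wootters, ``Approximate gradient coding with optimal decoding,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021. arXiv:2006.09638.
\bibitem{KW} J.~M. Klusowski and Y.~Wu, ``Counting motifs with graph sampling,'' arXiv:1802.07773, 2018.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{ICML}, 2012.
\bibitem{JZ} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NIPS}, 2013.
\bibitem{KS} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~4, 1964.
\bibitem{KSDY} C.~Karakus, Y.~Sun, S.~Diggavi, and W.~Yin, ``Straggler mitigation in distributed optimization through data encoding,'' arXiv:1711.04969, 2017.
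\bibitem{RMG} A.~Ramamoorthy, R.~Meng, and V.~S. Girimaji, ``Leveraging partial stragglers within gradient coding,'' in \emph{NeurIPS}, 2024.
\bibitem{MR} S.~Munim and A.~Ramamoorthy, ``Communication-efficient approximate gradient coding,'' arXiv:2603.22514, 2026.
\bibitem{SC} H.~Song and W.~Choi, ``Communication-efficient approximate gradient coding for distributed learning in heterogeneous systems,'' arXiv:2605.15890, 2026.
\bibitem{LXS} C.~Li, M.~Xiao, and M.~Skoglund, ``Biased compression in gradient coding for distributed learning,'' arXiv:2603.16353, 2026.
\bibitem{SL} X.~Su and J.~Li, ``Pipelined gradient coding,'' arXiv:2607.20739, 2026.
\bibitem{LT} H.~Liu and J.~Tong, ``Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming,'' arXiv:2401.00664, 2024.
\end{thebibliography}

\end{document}
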